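\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Differential-Cascaded Adaptive Control of Robot Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of Wang's theorem on differential-cascaded adaptive control of robot manipulators. As in the original analysis, the dynamics are linear in the parameters, the inertia is uniformly positive definite and has a bounded regressor, and the desired position, velocity, and acceleration are bounded. The key observation is that the term of the torque containing the parameter update rate dissipates energy, so that it can be discarded rather than estimated. In the absence of an external torque, two nonincreasing functions and the variation-of-constants formula then give global existence, boundedness, and convergence of the position and velocity errors, for all differential-cascaded degrees at once. Relative-degree counting, input-output theorems, an a priori bound on the filtered regressor, and Barbalat's lemma are not needed. The assertion on transmission of an external torque follows from an exact identity.
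\end{abstract}

\end{frontmatter}

\section{Introduction}

Adaptive control of robot manipulators has two classical branches, namely adaptive inverse dynamics \cite{Craig1987,Middleton1988} and passivity-based control \cite{Slotine1987,Ortega1989}. The first aims at linear error dynamics and relies on an invertible estimate of the inertia matrix. The second needs no such condition and has a very short stability proof, but its error dynamics are nonlinear. Designs that filter the regressor and avoid inverting the estimated inertia have also been developed (see, e.g., \cite{Seo2009}).

Wang \cite{Wang2021a} combined a filtered regressor with reference dynamics of arbitrary order, using the forwardstepping method of \cite{Wang2019,Wang2020}. His main result, \cite[Theorem~3]{Wang2021a}, states that for every differential-cascaded degree $\ell\ge2$ the position and velocity tracking errors converge to zero when there is no external torque. It also states that, under certainty equivalence, an external torque acts on the position error through linear dynamics, up to the $\ell$-th derivative of a velocity error $s$. Theorems~1 and~2 of that paper concern $\ell=1$ and $\ell=2$.

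The difficulty is that the basic Lyapunov estimate shows $s$ to be square-integrable but does not show it to be bounded. In \cite{Wang2021a}, the reference dynamics are written as a linear system with $\ell$ inputs that contain derivatives of $s$. The relative degrees of three outputs are counted, input-output theorems \cite{Desoer1975} are applied, and the responses are superposed. This gives convergence of the position error. For the velocity error, signals are split into bounded and square-integrable parts, and the remainder of the argument is referred to \cite{Middleton1988}. The sequel \cite{Wang2021b} applies the same relative-degree analysis to a related controller. We know of no other proof of the theorem.

In this paper, we prove the theorem for all $\ell\ge1$ by three elementary estimates. The torque contains the product of the filtered regressor $W$ and the parameter update rate, and this product equals $-W\Gamma W^Ts$ with $\Gamma$ positive definite. However large $W$ is, the term can only decrease $r^2=s^TM(q)s$, where $M(q)$ is the inertia matrix. Discarding it leaves a scalar inequality, by which $\ln(1+r^3)$ plus a multiple of the basic Lyapunov function is nonincreasing. This one fact excludes finite escape, bounds $s$, and makes $s$ converge. The reference dynamics are put in observer canonical form, where no derivative of $s$ occurs. We assume a bounded inertia regressor, as \cite{Wang2021a} does implicitly, and we show by an example that this hypothesis cannot simply be omitted.

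The individual tools are known. The controller, the variable $\psi$ below, and the substance of our first estimate are from \cite{Wang2021a}. The observer canonical form is textbook material \cite{Kailath1980}, and similar coordinates are used in \cite{Wang2021a,Wang2021b} to implement reference dynamics. Feeding the update rate into the control goes back to model reference adaptive control \cite{Narendra1978}, and terms like $-W\Gamma W^Ts$ are familiar as nonlinear damping \cite{Krstic1995}. One-sided derivative bounds are used to prove convergence in \cite{Karafyllis2020}, and a higher power of a square-integrable signal is differentiated in \cite{Tao1997,Farkas2016}. Our contribution is to use the damping already present in Wang's controller to close the analysis directly.

\section{Equations of Motion of Robot Manipulators}

We consider a manipulator with $n$ joints governed by \cite{Spong2006}
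\begin{equation}
\label{eq:robot}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau+\tau^\ast .
\end{equation}
Here $q\in R^n$ collects the joint coordinates, and the terms on the left are the inertial, Coriolis and centrifugal, and gravitational torques. The control is $\tau$, and $\tau^\ast$ is a locally integrable external (reference) torque. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $D$ for $d/dt$. The following properties are assumed.

\emph{Property 1:} There is $m>0$ such that $M(q)=M^T(q)\ge mI_n$ for all $q$.

\emph{Property 2:} For an unknown constant vector $\vartheta$, we have $M=\sum_i\vartheta_iM_i$, $C=\sum_i\vartheta_iC_i$, and $g=\sum_i\vartheta_ig_i$. The functions $M_i(q)$, $C_i(q,\dot q)$, and $g_i(q)$ are known and smooth, and $C_i$, like any Coriolis matrix, is linear in $\dot q$.

\emph{Property 3:} Each $M_i(q)$ is bounded on $R^n$.

Property 3 holds for arms with revolute joints. It is not listed in \cite{Wang2021a}, but it is used there when boundedness of the estimated inertia is deduced from that of the parameter estimate. Remarks~2 and~3 discuss its role.

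\section{Adaptive Control}

Let the desired position $q_d$ be twice differentiable with $q_d$, $\dot q_d$, and $\ddot q_d$ bounded, and put $\Delta q=q-q_d$. The bounds on higher derivatives of $q_d$ assumed in \cite{Wang2021a} will not be needed. Let $\hat\vartheta$ denote the parameter estimate, and put $\Delta\vartheta=\hat\vartheta-\vartheta$ and $\hat M=\sum_i\hat\vartheta_iM_i(q)$.

\subsection{Adaptive Control with Arbitrary Differential-Cascaded Degree}

We first recall the controller of \cite{Wang2021a}. Fix an integer $\ell\ge1$, a Hurwitz polynomial
$$p(\theta)=\theta^{\ell+1}+\alpha_\ell\theta^\ell+\dots+\alpha_0,$$
constants $\lambda_c>0$ and $\lambda_{\mathcal S}^\ast\in R$, and a matrix $\Gamma=\Gamma^T>0$. The reference velocity $z$ and the velocity error $s=\dot q-z$ obey
\begin{align}
\label{eq:ref}
D^\ell z={}&D^{\ell+1}q_d-\sum_{k=0}^{\ell}\alpha_kD^k\Delta q\nonumber\\
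&+\sum_{k=0}^{\ell-1}\beta_kD^k(\hat Ms)
\end{align}
with $\beta_0=\lambda_{\mathcal S}^\ast\lambda_c$, $\beta_1=\lambda_{\mathcal S}^\ast$, and $\beta_k=0$ for $k\ge2$. This is equation (2) of \cite{Wang2021a} if $\ell=1$ and equation (16) there if $\ell\ge2$. Let $Y$ be the matrix with columns
\begin{equation}
\label{eq:Y}
Y_i=M_i\dot z+C_i\dot q+g_i-\dot M_is-\lambda_cM_is .
\end{equation}
The torque, the regressor filter, and the adaptation law are
\begin{align}
\tau&=Y\hat\vartheta+W\dot{\hat\vartheta},\label{eq:tau}\\
\dot W&=-\lambda_cW+Y,\qquad \dot{\hat\vartheta}=-\Gamma W^Ts.\label{eq:adapt}
\end{align}

We now write the closed loop as a first-order system. Put $u_\ell=s$ and $u_k=\beta_k\hat Ms$ for $0\le k<\ell$. Since $z=\dot q-s$, equation (\ref{eq:ref}) reads
\begin{equation}
\label{eq:poly}
p(D)\Delta q=\sum_{k=0}^{\ell}D^ku_k .
\end{equation}
Following Horner's rule, define $x_{\ell+1}=\Delta q$ and
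\begin{equation}
\label{eq:horner}
x_k=\dot x_{k+1}+\alpha_k\Delta q-u_k,\qquad k=\ell,\dots,0.
\end{equation}
Then (\ref{eq:poly}) says exactly that $x_0=0$. With $x=\mathrm{col}(x_1,\dots,x_{\ell+1})$ and $u=\mathrm{col}(u_0,\dots,u_\ell)$, it is thus equivalent to
\begin{equation}
\label{eq:x}
\dot x=Ax+u .
\end{equation}
The matrix $A$ is the Kronecker product of the companion matrix of $p$ with $I_n$, and so it is Hurwitz. Writing $Hx=x_\ell-\alpha_\ell x_{\ell+1}$, the case $k=\ell$ of (\ref{eq:horner}) gives $z=\dot q_d+Hx$, whence
\begin{equation}
\label{eq:out}
\Delta\dot q=Hx+s,\qquad \dot z=\ddot q_d+H(Ax+u).
\end{equation}
By (\ref{eq:Y}), the left side of (\ref{eq:robot}) equals $(D+\lambda_c)(Ms)+Y\vartheta$. Hence
\begin{equation}
\label{eq:s}
D(Ms)=-\lambda_cMs-W\Gamma W^Ts+Y\Delta\vartheta+\tau^\ast .
\end{equation}
By (\ref{eq:adapt}), we also have $(D+\lambda_c)(W\Delta\vartheta)=Y\Delta\vartheta-W\Gamma W^Ts$. Subtraction gives, as in \cite{Wang2021a},
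\begin{equation}
\label{eq:psi}
\dot\psi=-\lambda_c\psi+\tau^\ast,\qquad \psi=Ms-W\Delta\vartheta .
\end{equation}

In view of (\ref{eq:out}), the closed loop (\ref{eq:adapt}), (\ref{eq:x}), (\ref{eq:s}) is an ordinary differential equation that is locally Lipschitz in the state $(x,s,\hat\vartheta,W)$. If $q_d$ and $\tau^\ast$ are smooth, all derivatives are classical. Otherwise, the state is locally absolutely continuous, first-order relations hold almost everywhere, and higher derivatives are understood as distributions.

\subsection{Convergence and Torque Transmission}

The following statement contains Theorems~1--3 of \cite{Wang2021a}.

\emph{Theorem 1:} Let Properties 1--3 hold, let $q_d$, $\dot q_d$, and $\ddot q_d$ be bounded, and apply the controller (\ref{eq:ref})--(\ref{eq:adapt}) with any $\ell\ge1$ and any initial state.

(i) If $\tau^\ast=0$, the solution exists for all $t\ge0$, the state and the torque are bounded, and $\Delta q\to0$ and $\Delta\dot q\to0$ as $t\to\infty$.

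(ii) Let $\delta=(\hat M-M)s+W\Delta\vartheta$. For any $\tau^\ast$, as long as the solution exists, we have for $\ell\ge2$ that
\begin{equation}
\label{eq:trans}
p(D)\Delta q-D^\ell s=\lambda_{\mathcal S}^\ast[\tau^\ast+(D+\lambda_c)\delta],
\end{equation}
and for $\ell=1$ that
\begin{align}
\label{eq:trans1}
&(D+\lambda_c)[p(D)\Delta q-Ds]\nonumber\\
&\qquad=\lambda_{\mathcal S}^\ast\lambda_c[\tau^\ast+(D+\lambda_c)\delta].
\end{align}
Under certainty equivalence, that is, with $\hat\vartheta$ set equal to $\vartheta$, the term $\delta$ vanishes. The dynamics from $\tau^\ast$ to $\Delta q$ are then linear and time-invariant except for the residual $D^\ell s$.

\emph{Proof:} (i) Let $[0,T)$ be the maximal interval of existence, and put $r=(s^TMs)^{1/2}$, so that $m|s|^2\le r^2$. The letter $c$ denotes constants that may depend on the initial state but not on $t\in[0,T)$.

\emph{Step 1.} Let
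$$V=\Delta\vartheta^T\Gamma^{-1}\Delta\vartheta+|\psi|^2/(2\lambda_cm).$$
Using (\ref{eq:adapt}), (\ref{eq:psi}), and $2s^T\psi\le m|s|^2+|\psi|^2/m$, we obtain
\begin{equation}
\label{eq:V}
\dot V=-2s^T(Ms-\psi)-|\psi|^2/m\le-r^2 .
\end{equation}
Thus $\hat\vartheta$ is bounded and $\int_0^Tr^2dt\le V(0)$.

\emph{Step 2.} Property 3 now gives $|u|\le cr$, so $u$ is square-integrable. Since $e^{At}$ decays exponentially, the Cauchy--Schwarz inequality applied to
\begin{equation}
\label{eq:voc}
x(t)=e^{At}x(0)+\int_0^te^{A\sigma}u(t-\sigma)\,d\sigma
\end{equation}
shows that $x$ is bounded. Hence $q$ is bounded, and (\ref{eq:out}) gives $|\dot q|+|\dot z|\le c(1+r)$. As $C_i$ and $\dot M_i$ are linear in $\dot q$, it follows that $|Y|+|\dot Ms|\le c(1+r^2)$.

\emph{Step 3.} By (\ref{eq:s}), there is therefore a constant $\kappa>0$ such that
\begin{align}
\label{eq:key}
D(r^2)&=2s^TD(Ms)-s^T\dot Ms\nonumber\\
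&=-2\lambda_cr^2-2s^TW\Gamma W^Ts\nonumber\\
&\quad+s^T(2Y\Delta\vartheta-\dot Ms)\nonumber\\
&\le\kappa r(1+r^2),
\end{align}
where the two nonpositive terms have been discarded. The function $y\mapsto\ln(1+y^{3/2})$ is continuously differentiable on $[0,\infty)$, and $1+r^2\le2(1+r^3)$. Consequently
$$D\ln(1+r^3)=\frac{3r\,D(r^2)}{2(1+r^3)}\le3\kappa r^2,$$
and by (\ref{eq:V}) the function
\begin{equation}
\label{eq:U}
U=\ln(1+r^3)+3\kappa V
\end{equation}
is nonincreasing.

\emph{Conclusion.} Since $U\le U(0)$, $r$ is bounded, and hence so are $Y$, its filtered version $W$, and $\tau$. The whole state is bounded, so $T=\infty$. Both $U$ and $V$ are nonnegative and nonincreasing, and so they converge. By (\ref{eq:U}), $r$ has a limit, which is zero because $r^2$ is integrable. Thus $s\to0$ and $u\to0$, and dominated convergence in (\ref{eq:voc}) gives $x\to0$. Therefore $\Delta q=x_{\ell+1}\to0$ and $\Delta\dot q=Hx+s\to0$.

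(ii) Since $\hat Ms=\psi+\delta$, equation (\ref{eq:psi}) gives
$$(D+\lambda_c)(\hat Ms)=\tau^\ast+(D+\lambda_c)\delta.$$
By (\ref{eq:poly}), $p(D)\Delta q-D^\ell s$ equals $\lambda_{\mathcal S}^\ast(D+\lambda_c)(\hat Ms)$ if $\ell\ge2$ and $\lambda_{\mathcal S}^\ast\lambda_c\hat Ms$ if $\ell=1$. This proves (\ref{eq:trans}) and (\ref{eq:trans1}). \hfill{\small$\blacksquare$}

\emph{Remark 1:} Step 1 is the estimate of \cite{Wang2021a}, with a function of the state in place of one containing running integrals. Step 2 replaces the relative-degree and superposition analysis. Step 3 and the conclusion replace the part that \cite{Wang2021a} refers to \cite{Middleton1988}. To finish by uniform continuity of $s$, one needs two-sided control of (\ref{eq:s}), and so one bounds $W$, then $s$, then $\dot z$ and $\dot{\hat\vartheta}$, and then $\dot s$, before invoking Barbalat's lemma. An upper bound on $D(r^2)$ needs only the sign of $s^TW\Gamma W^Ts$, and boundedness of $W$ becomes a consequence.

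\emph{Remark 2:} Part (i) is false under Properties 1 and 2 alone, for every $\ell$ and $p$. Take $n=1$, $q_d=0$, $\lambda_c=\lambda_{\mathcal S}^\ast=1$, $M=\vartheta_1+\vartheta_2f(q)$, and $C=\vartheta_2f'(q)\dot q/2$, with true parameter $\vartheta=[1,0]^T$. Let $f$ be smooth and, for $q\ge1$, given by
$$f(q)=\begin{cases}p(1)q^2+1,&\ell=1,\\ p(1)q^2/2-(-1)^\ell\ln q,&\ell\ge2.\end{cases}$$
Substitution shows that $q=e^t$, $s=e^{-t}$, and $\hat\vartheta=[0,1]^T$ satisfy (\ref{eq:poly}) for $t\ge0$. Along this curve, the terms of (\ref{eq:Y}) other than $g_i$ are smooth functions of $t=\ln q$. We can thus choose smooth $g_1(q)$ and $g_2(q)$ so that $Y=0$ on the curve. With $W=0$, equations (\ref{eq:adapt}) and (\ref{eq:s}) then hold as well, and we have a closed-loop solution with $\tau^\ast=0$ and $\Delta q=e^t$.

\emph{Remark 3:} Prismatic joints can violate Property 3, but the proof extends to them. Assume instead that $M=J^T\mathcal IJ$ and $M_i=J^T\mathcal I_iJ$, where $\mathcal I>0$ and the $\mathcal I_i$ are constant symmetric matrices and $|J(q)|\le c(1+|q|)$. This holds for a serial arm with revolute and prismatic joints whose links have positive definite spatial inertias: $J$ stacks the link Jacobians in the link frames, and $\vartheta$ lists the inertial parameters of the links. Then $|Js|\le cr$, so Step 1 gives $|u|\le c(1+|x|)r$. The Cauchy--Schwarz inequality in (\ref{eq:voc}) yields
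$$1+|x(t)|^2\le c+c\int_0^t(1+|x|^2)\,r^2\,d\sigma .$$
As $r^2$ is integrable, Gronwall's inequality bounds $x$. Hence $|u|\le cr$ again, and the rest of the proof is unchanged.

\section{Adaptive Control with Constant-Gain Feedback}

The constant-gain controller of \cite[Sec.~4.1]{Wang2021a} differs from the one above in three places. For $\ell\ge2$ and a gain $\lambda_c^\ast>0$, it takes $u_0=\lambda_{\mathcal S}^\ast\lambda_c^\ast s$ in (\ref{eq:poly}), omits $-\lambda_cM_is$ from (\ref{eq:Y}), and adds $-\lambda_c^\ast s$ to (\ref{eq:tau}). The term $-\lambda_cMs$ in (\ref{eq:s}) then becomes $-\lambda_c^\ast s$, and (\ref{eq:psi}) becomes
\begin{equation}
\label{eq:psi2}
\dot\psi=-\lambda_c^\ast s+\lambda_cw+\tau^\ast,\qquad w=W\Delta\vartheta .
\end{equation}
The damping term $-W\Gamma W^Ts$ is still present. We thus recover \cite[Theorem~4]{Wang2021a}, with its gain condition read uniformly in $q$.

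\emph{Theorem 2:} Let Properties 1--3 hold, let $q_d$, $\dot q_d$, and $\ddot q_d$ be bounded, let $\ell\ge2$, and suppose that
$$\varepsilon=\lambda_c^\ast-(\lambda_c/4)\sup_q|M(q)|>0.$$
Then the conclusions of Theorem 1 hold for the constant-gain controller, with $(D+\lambda_c)\delta$ in (\ref{eq:trans}) replaced by $\dot\delta+\lambda_cw$. This term also vanishes under certainty equivalence.

\emph{Proof:} We use the function $V^\ast=(|\psi|^2+\lambda_c^\ast\Delta\vartheta^T\Gamma^{-1}\Delta\vartheta)/2$ of \cite{Wang2021a}. For $\tau^\ast=0$, equations (\ref{eq:adapt}) and (\ref{eq:psi2}) and $\psi=Ms-w$ give
\begin{align*}
\dot V^\ast&=-\lambda_c^\ast r^2+\lambda_cw^TMs-\lambda_c|w|^2\\
&\le-\lambda_c^\ast r^2+(\lambda_c/4)|Ms|^2\le-\varepsilon r^2 .
\end{align*}
So $V=V^\ast/\varepsilon$ supplies Step 1. The remaining steps apply as written, except that the discarded term $-2\lambda_cr^2$ in (\ref{eq:key}) is now $-2\lambda_c^\ast|s|^2$. For part (ii), insert $\hat Ms=\psi+\delta$ and (\ref{eq:psi2}) into $p(D)\Delta q-D^\ell s=\lambda_{\mathcal S}^\ast[D(\hat Ms)+\lambda_c^\ast s]$. \hfill{\small$\blacksquare$}

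\emph{Remark 4:} The further variant in \cite[Sec.~4.2]{Wang2021a} uses another adaptation law, for which the corresponding term has no evident sign. We do not treat it here.

\section{Choice and Implementation of Reference Dynamics}

\subsection{Choice of Reference Dynamics}

The proof of Theorem 1(i) uses the reference dynamics only through (\ref{eq:x}), (\ref{eq:out}), the Hurwitz property of $A$, and the bound $|u|\le cr$. It therefore covers the modified reference dynamics of \cite[Secs.~5.1 and~6]{Wang2021a}. These replace $p(\theta)$ by the matrix polynomial $(\theta I_n+\Lambda)(\theta+\alpha)^\ell$, where $\alpha>0$ and $\Lambda=\Lambda^T>0$, and add $\Lambda s$ to $u_{\ell-1}$. The recursion (\ref{eq:horner}) applies with matrix coefficients $\alpha_k$, and the eigenvalues of $A$ are $-\alpha$ and those of $-\Lambda$.

\subsection{Implementation of Reference Dynamics}

The coordinates of the proof also realize the controller, in the manner of the degree-reduction schemes of \cite{Wang2021a,Wang2021b}. With $x_0=0$, one integrates
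$$\dot x_{k+1}=x_k-\alpha_k\Delta q+u_k,\qquad k=0,\dots,\ell-1,$$
from arbitrary initial values and sets
$$z=\dot q_d+x_\ell-\alpha_\ell\Delta q,\qquad \dot z=\ddot q_d+\dot x_\ell-\alpha_\ell\Delta\dot q .$$
For every $\ell$, the only external signals required are $q$, $\dot q$, $q_d$, $\dot q_d$, and $\ddot q_d$. Simulations of these controllers are reported in \cite[Sec.~6]{Wang2021a}.

\section{Conclusion}

We have given a short proof of Wang's theorem on differential-cascaded adaptive control, for every degree and under the hypotheses used in the original analysis. The observer canonical form removes the derivatives of the velocity error from the reference dynamics, and the sign of the update-rate term removes the filtered regressor from the energy estimate. With no external torque, global existence, boundedness, and convergence then follow from the monotonicity of $V$ and $U$.

\begin{thebibliography}{99}

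\bibitem{Craig1987}
J.~J. Craig, P.~Hsu, and S.~S. Sastry.
\newblock Adaptive control of mechanical manipulators.
\newblock {\em The International Journal of Robotics Research}, 6(2):16--28, 1987.

\bibitem{Desoer1975}
C.~A. Desoer and M.~Vidyasagar.
\newblock {\em Feedback Systems: Input-Output Properties}.
\newblock Academic Press, New York, 1975.

\bibitem{Farkas2016}
B.~Farkas and S.-A. Wegner.
\newblock Variations on {B}arb\u{a}lat's lemma.
\newblock {\em The American Mathematical Monthly}, 123:825--830, 2016.

\bibitem{Kailath1980}
T.~Kailath.
\newblock {\em Linear Systems}.
\newblock Prentice-Hall, Englewood Cliffs, NJ, 1980.

\bibitem{Karafyllis2020}
I.~Karafyllis and A.~Chaillet.
\newblock Lyapunov conditions for uniform asymptotic output stability and a relaxation of {B}arb\u{a}lat's lemma.
\newblock {\em arXiv preprint arXiv:2012.07607}, 2020.

\bibitem{Krstic1995}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c.
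\newblock {\em Nonlinear and Adaptive Control Design}.
\newblock Wiley, New York, 1995.

\bibitem{Middleton1988}
R.~H. Middleton and G.~C. Goodwin.
\newblock Adaptive computed torque control for rigid link manipulators.
\newblock {\em Systems \& Control Letters}, 10(1):9--16, 1988.

\bibitem{Narendra1978}
K.~S. Narendra and L.~S. Valavani.
\newblock Stable adaptive controller design---{D}irect control.
\newblock {\em IEEE Transactions on Automatic Control}, 23(4):570--583, 1978.

\bibitem{Ortega1989}
R.~Ortega and M.~W. Spong.
\newblock Adaptive motion control of rigid robots: {A} tutorial.
\newblock {\em Automatica}, 25(6):877--888, 1989.

\bibitem{Seo2009}
D.~Seo and M.~R. Akella.
\newblock Non-certainty equivalent adaptive control for robot manipulator systems.
\newblock {\em Systems \& Control Letters}, 58(4):304--308, 2009.

\bibitem{Slotine1987}
J.-J.~E. Slotine and W.~Li.
\newblock On the adaptive control of robot manipulators.
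\newblock {\em The International Journal of Robotics Research}, 6(3):49--59, 1987.

\bibitem{Spong2006}
M.~W. Spong, S.~Hutchinson, and M.~Vidyasagar.
\newblock {\em Robot Modeling and Control}.
\newblock Wiley, Hoboken, NJ, 2006.

\bibitem{Tao1997}
G.~Tao.
\newblock A simple alternative to the {B}arb\u{a}lat lemma.
\newblock {\em IEEE Transactions on Automatic Control}, 42(5):698, 1997.

\bibitem{Wang2021a}
H.~Wang.
\newblock A differential-cascaded approach for adaptive control of robot manipulators.
\newblock {\em arXiv preprint arXiv:2104.03853}, 2021.

\bibitem{Wang2021b}
H.~Wang.
\newblock Construction of differential-cascaded structures for control of robot manipulators.
\newblock {\em arXiv preprint arXiv:2106.05832}, 2021.

\bibitem{Wang2019}
H.~Wang, W.~Ren, and C.~C. Cheah.
\newblock Forwardstepping: {A} new approach for control of dynamical systems.
\newblock In {\em Proceedings of the American Control Conference}, pages 1208--1215, Philadelphia, PA, USA, 2019.

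\bibitem{Wang2020}
H.~Wang, W.~Ren, and C.~C. Cheah.
\newblock A differential-cascaded paradigm for control of nonlinear systems.
\newblock {\em arXiv preprint arXiv:2012.14251}, 2020.

\end{thebibliography}

\end{document}
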